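# The Prior Sets the Size of a Bayesian Coreset: Sharp Thresholds in Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset replaces $N$ observations by a small weighted subset with nearly the same posterior. Existing theory suggests that a tiny subset suffices whenever the posterior is low-dimensional and nearly Gaussian. We show that this fails in high-dimensional sparse regression, even with well-specified i.i.d. data and optimally chosen points and weights, and we determine the size that is needed. Suppose each of $p$ covariates has prior inclusion odds $p^{-A}$, with $p$ superpolynomial in $N$. In linear regression with unknown variance, the smallest accurate coreset has asymptotically $N/A$ points, and uniform subsampling attains this size. For $A=1$, no fixed fraction of the data can be discarded. In logistic regression the size is again linear in $N$, with a constant given by an explicit linear program. Up to logarithmic factors, the obstruction extends to polynomial $p$ and general sparsity priors, including the horseshoe. In linear regression, one additional weight, placed on the prior, reduces the required subsample to $\Theta(\log p)$ points.

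## 1 Introduction

Posterior sampling on a large dataset is expensive because each iteration evaluates all $N$ likelihood terms. Bayesian coresets [2, 3] reduce this cost by running the sampler on $M\ll N$ weighted observations. Naik, Rousseau and Campbell [1], concurrently with [4, 5], proposed choosing the observations uniformly at random and optimizing only their weights. They proved that $M\gtrsim D\log N$ points suffice in smooth, strongly log-concave models of dimension $D$. They also applied the method to sparse linear regression with 13 covariates, and left more complex models for future work. Campbell [6] later obtained polylogarithmic sizes under subexponentiality and alignment conditions.

It is natural to hope that the relevant dimension is that of the posterior, rather than that of the parameter space. The lower bounds we know of are consistent with this hope. Those of [6, 7] for arbitrary weights require about $D$ points when the posterior spreads over all $D$ directions. The bound $M\gtrsim N$ in [6] applies only to importance weights. The impossibility results of [2, 8] concern worst-case data and uniform approximation of the log-likelihood. Sparse regression is the basic test case, since the parameter space is enormous while the posterior concentrates on a small submodel, where it is asymptotically Gaussian [9].

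This paper shows that in this setting the coreset size is set by the prior. Theorem 4.1 shows that a broad class of sparsity priors force $M\gtrsim\min(p,N)$ up to logarithms. Theorems 4.2 and 4.3 give the exact limit of $M/N$ for spike-and-slab linear and logistic regression. The obstruction is overfitting. A coreset needs total weight of order $N$ to reproduce the width of the posterior, and with that weight it pays to fit the retained observations using irrelevant covariates. Theorem 4.4 removes the obstruction in linear regression by enlarging the coreset family by one parameter.

The main tool is that the irrelevant covariates act together as a Gaussian random effect at temperature $A$. One direction of this statement is a first-moment argument, in the tradition of minimum description length theory [11, 12]. Overfitting under insufficient penalties is also known in that theory [13]. The other direction, Lemma B.1, builds a sparse vector one coordinate at a time by stopping a likelihood-ratio martingale. It draws on ideas from greedy sparse regression codes [14] and relative entropy coding [15]. Its failure probability is small enough to handle all subsets and weights at once.

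## 2 Bayesian coresets for sparse regression

Given log-likelihoods $f_n$, a prior $\pi_0$ and weights $w\in[0,\infty)^N$, define
$$
\pi_w(d\theta)=\frac{e^{F_w(\theta)}\pi_0(d\theta)}{Z(w)},\qquad F_w=\sum_{n=1}^Nw_nf_n .
$$
The full posterior is $\pi=\pi_1$. The size of the coreset is $M=\|w\|_0$, and its total weight is $W=\sum_nw_n$.

The covariates $x_n$ are i.i.d. $\mathcal N(0,I_p)$. We consider two models.

- **Linear regression:** $f_n=-\log\sigma-(y_n-\mu-x_n^T\beta)^2/(2\sigma^2)$.
- **Logistic regression:** $y_n=\pm1$ and $f_n=-\lambda\big(y_n(\mu+x_n^T\beta)\big)$, where $\lambda(t)=\log(1+e^{-t})$.

The data are generated from the model. The true $\mu_0$ and $\sigma_0$, and the $s\ge0$ nonzero true coefficients, do not depend on $N$. We label those coefficients $1,\dots,s$.

Under the prior, $\mu\sim\mathcal N(0,1)$, $\sigma^{-2}\sim\mathrm{Exp}(1)$ and $\beta$ are independent. Except in Theorem 4.1, $\beta$ has the *spike-and-slab prior with exponent* $A\ge1$. Each $\beta_j$ is independently nonzero with odds $p^{-A}$, and is then $\mathcal N(0,1)$. The choice $A=1$ includes about one covariate on average. Larger exponents are common in theoretical work [9, 10].

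Write $\theta=(\vartheta,v)$, where $v=(\beta_j)_{j>s}$ collects the null coefficients. The remaining parameter $\vartheta$ has fixed dimension $d$ and true value $\vartheta_0$. Let $\tilde x_n=(1,x_{n1},\dots,x_{ns})$ and $z_n=(\tilde x_n,y_n)$. The $N\times(p-s)$ matrix $X$ of null covariates is independent of $(z_n)$, and we can write
$$
f_n(\theta)=\ell\big(z_n;\vartheta,(Xv)_n\big),
$$
where the last argument is an offset to the linear predictor. We abbreviate $F_w(\vartheta,0)$ to $F_w(\vartheta)$, and call $O=\{\operatorname{supp}\beta=\{1,\dots,s\}\}$ the *oracle model*.

The exact thresholds are proved in the regime
$$
\log p/\log N\to\infty,\qquad \log p=N^{o(1)}. \tag{R}
$$
In this regime $\pi(O)\to1$, and $\pi$ is asymptotically a $d$-dimensional Gaussian (Lemma A.1).

Throughout, $|\cdot|$ is the Euclidean norm and $G$ is a standard Gaussian variable or vector. "With high probability" (w.h.p.) means with probability tending to one. The constants $c,C>0$ do not depend on $N$, $p$ or $w$, and may change between lines.

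## 3 Construction via subsampling and prior weighting

### 3.1 The null covariates as a random effect

For $a\ge1$ and $\tau\ge0$, let
$$
V_a(w;\vartheta,\tau)=\sum_{n=1}^N a\log\mathbb E_G\exp\Big(\frac{w_n}{a}\,\ell(z_n;\vartheta,\tau G)\Big). \tag{1}
$$
At $\tau=0$ this is $F_w(\vartheta)$. For $\tau>0$ it is a tempered log-likelihood in which each observation has its own random effect. Lemmas B.1 and B.2 show that, for $a$ close to $A$, it measures the best penalized fit available from the null covariates. Informally, a good coreset must be accurate within the oracle model, and $V_A$ must be maximized at $\tau=0$.

### 3.2 Uniform subsampling

In linear regression both requirements can be met explicitly. Choose $M$ observations uniformly and relabel them $1,\dots,M$. Let $T_n$ list the monomials of degree at most two in $(x_{n1},\dots,x_{ns},y_n)$, including the constant. Set
$$
w_n=\frac NM\Big(1+\frac{t^TT_n}{1+|T_n|}\Big)\quad(n\le M),\qquad\text{where $t$ solves}\quad\sum_{n\le M}w_nT_n=\sum_{n\le N}T_n. \tag{2}
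$$
The matrix $\mathbb E[TT^T/(1+|T|)]$ is positive definite. So if $M\to\infty$, the system is solvable w.h.p. and $t\to0$ in probability. All $M$ weights are then $(1+o_P(1))N/M$, and $F_w(\vartheta)=F_1(\vartheta)$ for every $\vartheta$.

The construction uses the identity of the $s$ true covariates. These can be recovered w.h.p. in one pass, by keeping the $j$ with $|N^{-1}\sum_ny_nx_{nj}|>N^{-1/4}$.

### 3.3 A weight on the prior

Let $\pi_w^{A'}$ be the coreset posterior computed with exponent $A'$ in place of $A$. This amounts to adding one potential, $f_0(\theta)=-\|\beta\|_0$, with weight $(A'-A)\log p$. The enlarged family is still an exponential family in its weights, so the gradient and quasi-Newton formulas of [1, 3] apply to it. The target remains the original posterior $\pi$.

## 4 Theoretical analysis

We first give a lower bound for general priors, then the exact thresholds, and finally the effect of weighting the prior. Appendix A discusses the conditions, and Appendix B contains the proofs.

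### 4.1 General sparsity priors

The first result uses only a prior mass condition, of the kind used to prove posterior contraction. For some constant $B$ and all $b\in\mathbb R^p$, we require
$$
\pi_0\big(\|\beta-b\|_1\le1/N\big)\ge\exp\big(-B\big[(\|b\|_0+1)\log N+|b|^2\big]\big). \tag{P}
$$
For polynomial $p$, this holds for the spike-and-slab prior, the horseshoe, and the hierarchical Cauchy prior used in [1].

**Theorem 4.1.** *Suppose $p\le N^\gamma$ for a fixed $\gamma$, and that (P) holds. Let $\chi=\log\sigma$ in linear regression and $\chi=\mu$ in logistic regression, with true value $\chi_0$. Then w.h.p., every $w$ with $W\le N^2$ and $1\le M\le cp/\log N$ satisfies*
$$
\pi_w\big(|\chi-\chi_0|\le t\big)\le Ct\sqrt M\log N+1/N\qquad\text{for all }t\in(0,1].
$$

Thus a coreset that locates even this one scalar at the rate $N^{-1/2}$ needs $M\gtrsim\min\{p/\log N,\ N/\log^2N\}$, however small $s$ is.

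### 4.2 Sharp thresholds

Call a fraction $\rho$ *sufficient* if
$$
\inf_{\|w\|_0\le\rho N}\mathrm{KL}(\pi_w\|\pi)\to0\quad\text{in probability}.
$$
Call it *insufficient* if, for some $\delta>0$,
$$
\inf_{\|w\|_0\le\rho N}\mathrm{TV}(\pi_w,\pi)\ge\delta\quad\text{w.h.p.}
$$
By Pinsker's inequality, an insufficient fraction keeps both KL divergences away from zero. The weights may depend arbitrarily on the data, and their sum is unconstrained.

**Theorem 4.2.** *Consider linear regression under (R), with fixed $A\ge1$. Every $\rho<1/A$ is insufficient. Every $\rho\in(1/A,1]$ is sufficient, and the uniform subsample of size $\lfloor\rho N\rfloor$ with weights (2) achieves vanishing KL divergence.*

Uniform subsampling is therefore optimal here, including the constant. It nevertheless saves only a factor of $A$.

In logistic regression the observations are not equally informative, and the threshold is described by an optimization problem. For an observation $z=(\tilde x,y)$, put
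$$
m=y\vartheta_0^T\tilde x,\qquad r=-\lambda'(m),\qquad q=\lambda''(m),\qquad H=\mathbb E[q\tilde x\tilde x^T].
$$
A *profile* is a joint law of $z$ and a weight $\omega\ge0$, such that $z$ has its true distribution and $\mathbb E\omega^{4/3}<\infty$. It is *admissible* if
$$
\mathbb E[\omega\,ry\tilde x]=0,\qquad\mathbb E[\omega\,q\tilde x\tilde x^T]=H, \tag{3}
$$
and
$$
\mathbb E\Big[A\log\mathbb E_Ge^{\omega\ell(z;\vartheta,\tau G)/A}\Big]\le\mathbb E\big[\omega\,\ell(z;\vartheta_0,0)\big]\qquad\text{for all }\vartheta\in\mathbb R^d,\ \tau\ge0. \tag{4}
$$
Condition (3) matches the score and information of the oracle model. Condition (4) rules out overfitting. Define
$$
\rho^\star=\inf\{\Pr(\omega>0):\text{ the profile is admissible}\}.
$$
The objective and constraints are linear in the profile, and involve neither $N$ nor $p$.

**Theorem 4.3.** *Consider logistic regression under (R), with fixed $A\ge1$. Every $\rho<\rho^\star$ is insufficient. If $A>1$, every $\rho>\rho^\star$ is sufficient. Moreover,*
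$$
0<\mathbb E[q]/A\le\rho^\star\le1/A,
$$
*and $\rho^\star=1/A$ when $\vartheta_0=0$.*

### 4.3 Weighting the prior

These thresholds arise because the likelihood terms are scaled up while the penalty on model size stays fixed. Allowing the penalty to change restores compression.

**Theorem 4.4.** *Consider linear regression under (R), with fixed $A\ge1$ and $s\ge1$. There are constants $0<c_1<C_1$ with the following properties.*

1. *For a uniform subsample of size $M=\lceil C_1\log p\rceil$, the weights (2) and the exponent $A'=4N/M$ give $\mathrm{KL}(\pi_w^{A'}\|\pi)\to0$ in probability.*
2. *For a uniform subsample of size at most $c_1\log p$, w.h.p. $\mathrm{TV}(\pi_w^{A'},\pi)$ is bounded away from zero over all weights and all $A'\ge1$.*

## 5 Conclusion

A posterior can be asymptotically Gaussian in a fixed dimension and still have no coreset of sublinear size. In sparse regression, the size depends on how cheaply the prior lets the model fit the retained points. We determined this size exactly for linear and logistic regression. In the linear case, a single weight on the prior reduces it from $N/A$ to order $\log p$.

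The exact constants are proved for independent Gaussian covariates, fixed sparsity and superpolynomial $p$. We have not determined the constants for polynomial $p$, or shown that $\rho^\star$ is attained in general when $A=1$.

## A Conditions and preliminaries

### A.1 Priors satisfying (P)

Let $p\le N^\gamma$. It suffices to place every $\beta_j$ within $1/(Np)$ of $b_j$. Under the spike-and-slab prior, the support of $b$ has probability at least $e^{-1}p^{-A\|b\|_0}$. Each active coordinate then contributes a factor of at least $N^{-C}e^{-b_j^2}$.

For the horseshoe and the prior of [1], the half-Cauchy global scale lies in $[N^{-C},2N^{-C}]$ with probability at least $cN^{-C}$. Take $C$ large and condition on such a value. Each coordinate with $b_j=0$ is then small enough with probability at least $1-1/(2p)$. Each other coordinate has density at least $N^{-C'}/(1+b_j^2)$ near $b_j$. Multiplying these bounds gives (P).

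### A.2 The full posterior

Define
$$
\Lambda(\theta)=1+\mu^2+|\beta|^2+\|\beta\|_0+\sigma^{-2}+|\log\sigma|,
$$
omitting the last two terms in logistic regression. For every spike-and-slab exponent at least one, independence gives
$$
\mathbb E_{\pi_0}e^{\Lambda/8}\le C. \tag{5}
$$

The oracle model is a fixed regular parametric model. Let $\hat\vartheta$ be its maximum likelihood estimate. We use its classical Laplace approximation,
$$
\log\int e^{F_1}\,d\pi_0(\cdot\mid O)=F_1(\hat\vartheta)-\tfrac d2\log N+O_P(1). \tag{6}
$$
We also use its Bernstein–von Mises theorem: under $\pi(\cdot\mid O)$, the law of $\sqrt N(\vartheta-\hat\vartheta)$ converges in total variation to the centered Gaussian whose precision is the Fisher information.

**Lemma A.1.** *Under (R) and for $A\ge1$, $\pi(O)\to1$ in probability in both models.*

*Proof.* We use the following contraction theorem [16, Theorem 8.9]. Let $\bar\epsilon\le\epsilon$ and $N\bar\epsilon^2\to\infty$. Suppose the prior gives mass at least $e^{-N\bar\epsilon^2}$ to parameters whose negative log-likelihood ratio against the truth has mean and variance at most $\bar\epsilon^2$. Suppose also that a set of prior mass at least $1-e^{-5N\bar\epsilon^2}$ has Hellinger entropy at most $N\epsilon^2$ at radius $\epsilon/2$. Then the posterior contracts at Hellinger rate $\epsilon$.

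The oracle model supplies the required prior mass with $N\bar\epsilon^2=C\log p$. By (5), the set $\{\Lambda\le C'\log p\}$ has enough mass for large $C'$, and its entropy is $O(\log^2p)$. We may therefore take $\epsilon=C\log p/\sqrt N$.

By rotation invariance, the Hellinger distance to the truth depends only on $(\vartheta,|v|)$. It equals the corresponding distance in the fixed model with $s+1$ covariates, so it is at least $c\min\{1,|\vartheta-\vartheta_0|+|v|\}$. Hence $\pi$ concentrates on
$$
\mathcal B=\{|\vartheta-\vartheta_0|+|v|\le\epsilon'\},\qquad\epsilon'=\log^2p/\sqrt N .
$$
For large $N$, every true coefficient is nonzero on $\mathcal B$. Thus
$$
\pi_0(\mathcal B\setminus O)\le C\pi_0(O)(\epsilon')^d\sum_{k\ge1}\binom pkp^{-Ak}(C\epsilon')^k\le C\pi_0(O)(\epsilon')^{d+1}.
$$
Likelihood ratios against the truth have mean one. Markov's inequality and (6) now give $\pi(\mathcal B\setminus O)=O_P\big(N^{d/2}(\epsilon')^{d+1}\big)$, which tends to zero by (R). ∎

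## B Proofs

We work throughout on the event that $|\tilde x_n|^2+y_n^2\le C\log N$ and $x_{nj}^2\le C\log(Np)$ for all $n,j$, and that $\sum_ny_n^2\le CN$. This event holds w.h.p.

One fact about linear regression is used repeatedly. Under any coreset posterior, and given $(\mu,\beta)$, the variable $\sigma^{-2}$ is gamma distributed with shape $\alpha=1+W/2$. The density of its logarithm is at most $\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\le\sqrt{\alpha/(2\pi)}$. Averaging over $(\mu,\beta)$ shows that, whatever the prior on $\beta$,
$$
\text{the density of $\log\sigma$ under $\pi_w$ is at most }\sqrt{(W+2)/\pi}. \tag{7}
$$

### B.1 Proof of Theorem 4.1

The smallest singular value of an $M\times p$ standard Gaussian matrix is below $\sqrt p-\sqrt M-t$ with probability at most $e^{-t^2/2}$ [17]. By a union bound, w.h.p. every set $I$ of $M\le cp/\log N$ rows of the design has smallest singular value at least $\sqrt p/2$.

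For any $u\in\mathbb R^I$, the least-norm solution of $x_n^Tb=u_n$, $n\in I$, then satisfies $\|b\|_1\le\sqrt p\,|b|\le2|u|$. A basic optimal solution of the corresponding $\ell_1$ minimization problem therefore has
$$
\|b\|_0\le M,\qquad|b|\le\|b\|_1\le2|u|.
$$
Moving $\beta$ from $b$ by at most $1/N$ in $\ell_1$ changes every linear predictor by $o(1)$. Take $I=\operatorname{supp}w$.

*Logistic regression.* Choose $u_n=3y_n\log N$. If $|\mu|\le1$ and $\|\beta-b\|_1\le1/N$, then $F_w\ge-1$, because $W\le N^2$. By (P), $-\log Z(w)\le CM\log^2N$. Hence
$$
\mathbb E_{\pi_w}[-F_w]=-\log Z(w)-\mathrm{KL}(\pi_w\|\pi_0)\le CM\log^2N.
$$
Since $\lambda''\le\lambda$, integration by parts in $\mu$ gives
$$
\mathbb E_{\pi_w}(\partial_\mu F_w-\mu)^2=1+\mathbb E_{\pi_w}[-\partial_\mu^2F_w]\le1+\mathbb E_{\pi_w}[-F_w].
$$
The marginal density $g$ of $\mu$ therefore satisfies
$$
\sup g\le\int|g'|\le\mathbb E_{\pi_w}|\partial_\mu F_w-\mu|\le C\sqrt M\log N.
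$$

*Linear regression.* Choose $u_n=y_n$, so that $|u|^2\le CM\log N$. Fix $\delta$ with $\log\frac1{2\delta}-\frac12\ge2-\log\sigma_0$. If $|\mu|\le\delta/2$, $\sigma\in[\delta,2\delta]$ and $\|\beta-b\|_1\le1/N$, then $F_w\ge W(2-\log\sigma_0)$. On $\{|\chi-\chi_0|\le1\}$ we have $F_w\le W(1-\log\sigma_0)$. Thus (P) gives
$$
\pi_w(|\chi-\chi_0|\le1)\le\exp(-W+CM\log N).
$$
Either this is at most $1/N$, or $W\le C'M\log N$ and (7) gives the claim. ∎

### B.2 Two lemmas on the null covariates

From now on (R) is assumed. The first lemma shows that each null covariate can contribute nearly $\log p$ toward realizing a Gaussian free energy.

**Lemma B.1.** *Let $g:\mathbb R^N\to\mathbb R$ be $N^3$-Lipschitz and let $0<\tau\le N$, with $g$ and $\tau$ independent of $X$. Put $L=\log p-24\log N$. For large $N$, with probability at least $1-e^{-N^2}$, there is a vector $v$ with $|v|=\tau$ and $k=\|v\|_0\le N^{10}$ such that*
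$$
g(Xv)\ge\log\mathbb Ee^{g(\tau G)}+(k-1)L-\log2 .
$$

*Proof.* Let $T=N^{10}$ and $h=\tau/\sqrt T$. For $0\le i\le T$ define
$$
g_i(u)=\log\mathbb Ee^{g(u+h\sqrt{T-i}\,G)}.
$$
Each $g_i$ is $N^3$-Lipschitz, $g_T=g$, and $e^{g_i(u)}=\mathbb Ee^{g_{i+1}(u+hG)}$. Jensen's inequality gives $g_i(u)\ge g_{i+1}(u)-N^3h\sqrt N$. So, for large $N$,
$$
g_{i+1}(u+hG)-g_i(u)\le N^3h(|G|+\sqrt N)\le\tfrac14\big(1+|G|/\sqrt N\big). \tag{8}
$$

Fix a state $(i,u)$ with $i<T$. With independent standard Gaussian vectors $G_j$, the process
$$
R_j=\exp\big\{g_j\big(u+h(G_{i+1}+\dots+G_j)\big)-g_i(u)\big\},\qquad i\le j\le T,
$$
is a martingale started at one. Let $J$ be the first $j$ with $R_j\ge e^L$, or $T$ if there is none. By (8), $R_J>e^{L+1}$ requires $|G_J|>3\sqrt N$. Since $\Pr(|G|>3\sqrt N)\le e^{-2N}$, the Cauchy–Schwarz inequality gives
$$
\mathbb E[R_J;R_J>e^{L+1}]\le e^LT\,\mathbb E\big[e^{(1+|G|/\sqrt N)/4};|G|>3\sqrt N\big]\le Ce^{L-N}T\le\tfrac14 .
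$$
Optional stopping now yields
$$
1=\mathbb ER_J\le\tfrac12+e^{L+1}\Pr(R_J\ge\tfrac12)+\tfrac14,
$$
so $\Pr(R_J\ge\frac12)\ge e^{-L}/11$.

Splitting according to the value of $J$, we find a deterministic $j>i$ such that, with probability at least $e^{-L}/(11T)$,
$$
g_j\big(u+h\sqrt{j-i}\,G\big)-g_i(u)\ge\begin{cases}L,&j<T,\\-\log2,&j=T.\end{cases} \tag{9}
$$

Divide the columns of $X$ into $T$ disjoint blocks of size $\lfloor(p-s)/T\rfloor$, and start at $(0,0)$. At the state $(i,u)$, search an unused block for a column that satisfies (9) in place of $G$. Give it the coefficient $h\sqrt{j-i}$, add its contribution to $u$, and move to time $j$.

There are at most $T$ steps, and each new block is independent of the current state. The probability that some search fails is therefore at most $T\exp(-cN^4)\le e^{-N^2}$. Otherwise the squared coefficients sum to $h^2T=\tau^2$, and summing (9) over the steps proves the lemma. ∎

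To turn such a vector into prior mass, suppose $|\mu|,|\beta|\le2\sqrt{\log N}$ and $\|v\|_0=k\le N^{10}$. Consider a cube of side $N^{-C}$ about $(\mu,\beta)$ in the intercept, the $s$ true coordinates and the $k$ active null coordinates. For large $C$, every linear predictor varies by at most $N^{-4}$ on this cube. Its prior mass is at least
$$
p^{-A(k+s)}N^{-C'(k+1)}. \tag{10}
$$

The second lemma is the converse, for weights that do not use $X$. Write $E_w=\log\int e^{F_w}d\pi_0(\cdot\mid O)$.

**Lemma B.2.** *Fix $\epsilon,c_0>0$. Let $a,A'$ be deterministic, with $1\le a\le A'/(1+\epsilon)$ and $(s+1)A'\log p\le c_0N/2$. Let $(w,z_1,\dots,z_N)$ be independent of $X$. Suppose that w.h.p. $W\le CN$, $E_w\ge-CN$, and*

1. *$V_a(w;\vartheta,\tau)\le E_w+C\log N$ for all $\vartheta,\tau$;*
2. *$V_a(w;\vartheta,\tau)\le E_w-c_0N$ for all $\tau$ and all $\vartheta$ that set a true coefficient to zero.*

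*If $\mathrm{KL}(\pi_w(\cdot\mid O)\|\pi(\cdot\mid O))\to0$ in probability, then $\mathrm{KL}(\pi_w^{A'}\|\pi)\to0$ in probability.*

*Proof.* Write $\pi'=\pi_w^{A'}$. Its normalizing constant is at least $e^{-CN}$, and $F_w\le CN\log\Lambda$. By (5), for each fixed $j$,
$$
\mathbb E_{\pi'}[\Lambda^j;\Lambda>N^2]\le e^{-cN^2}. \tag{11}
$$
The explicit likelihoods and priors also give $|\log(d\pi'/d\pi)|\le(N\Lambda)^C$.

Fix $R\subseteq\{1,\dots,s\}$. Let $V_R$ be the supremum of (1) over $\tau\ge0$ and over $\vartheta$ with coefficients supported in $R$. For a set $S$ of $k\ge1$ null covariates, consider the parameters with support $R\cup S$ and $\Lambda\le N^2$. On this set, $F_w$ is $N^C$-Lipschitz in $(\mu,\beta,\log\sigma)$. Its supremum is therefore within one of its maximum over a deterministic net $\mathcal N_S$ of $N^{Ck}$ points.

For fixed $(\vartheta,v)$, the entries of $Xv$ are independent $\mathcal N(0,|v|^2)$ variables. Hence
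$$
\mathbb E_Xe^{F_w(\vartheta,v)/a}=e^{V_a(w;\vartheta,|v|)/a}.
$$
Since $t\mapsto t^{1/a}$ is subadditive,
$$
\mathbb E_X\Big(\sum_{S\ne\emptyset}p^{-A'|S|}\max_{\mathcal N_S}e^{F_w}\Big)^{1/a}\le e^{V_R/a}\sum_{k\ge1}p^kp^{-(1+\epsilon)k}N^{Ck}\le p^{-2\epsilon/3}e^{V_R/a}.
$$
By Markov's inequality, w.h.p. the sum in parentheses is at most $p^{-\epsilon/2}e^{V_R}$ for every $R$. When $S=\emptyset$, the likelihood is at most $e^{V_R}$, by taking $\tau=0$. Comparing with the oracle model and using conditions 1 and 2, we obtain
$$
\pi'(O^c,\ \Lambda\le N^2)\le N^Cp^{-\epsilon/2}+Cp^{sA'}e^{-c_0N}.
$$
This is smaller than every inverse power of $N$. Together with (11), it shows that $O^c$ contributes $o_P(1)$ to the KL divergence and that $\pi'(O)\to1$.

The contribution of $O$ is
$$
\pi'(O)\Big[\mathrm{KL}\big(\pi_w(\cdot\mid O)\|\pi(\cdot\mid O)\big)+\log\frac{\pi'(O)}{\pi(O)}\Big],
$$
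which vanishes by assumption and Lemma A.1. ∎

**A convention for the lower bounds.** We restrict the data to events of probability tending to one, on which the convergences in Appendix A.2 and the laws of large numbers used below hold at deterministic rates. It then suffices to rule out any sequence of such datasets and weights, along any subsequence of $N$, for which the total variation distance tends to zero.

### B.3 Proofs of Theorems 4.2 and 4.4

*Roadmap.*

1. For weights at most $a$, the random effect is absorbed by the noise variance, so Lemma B.2 applies.
2. Any accurate coreset has $W\ge(1-o(1))N$.
3. With that weight on too few points, fitting them closely drives $\sigma$ below $\sigma_0/2$.

*Upper bounds.* Take the weights (2), and suppose $\max_nw_n\le a$. Jensen's inequality gives
$$
V_a(w;\vartheta,\tau)\le\sum_nw_n\log\mathbb E_Ge^{\ell(z_n;\vartheta,\tau G)}=F_w(\vartheta')=F_1(\vartheta'),
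$$
where $\vartheta'$ replaces $\sigma^2$ by $\sigma^2+\tau^2$. The two oracle posteriors coincide, and $E_w=E_1$. Condition 1 of Lemma B.2 and the bound $E_w\ge-CN$ follow from (6).

Omitting a true covariate increases the limiting residual variance by a fixed amount. So condition 2 holds with a constant $c_0$ that depends only on the true parameter.

For Theorem 4.2, take $A'=A$ and any fixed $a\in(1/\rho,A)$. For Theorem 4.4, take $a=2N/M$ and $A'=4N/M$, with $C_1\ge8(s+1)/c_0$.

*Lower bound in Theorem 4.2.* Suppose $M\le\rho N$ with $A\rho<1$, and $\mathrm{TV}(\pi_w,\pi)\to0$. Under $\pi$, the variable $\sqrt N\log(\sigma/\hat\sigma)$ converges in total variation to $\mathcal N(0,\frac12)$, whose maximal density is $1/\sqrt\pi$. Comparing masses of short intervals about zero and using (7), we get
$$
\liminf W/N\ge1. \tag{12}
$$

Fix $\delta\in(0,1)$. Apply Lemma B.1, with $\tau=1$, to each of the at most $2^N$ functions
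$$
g_I(u)=-N^2\sum_{n\in I}\big(|y_n-u_n|-\delta\big)_+,\qquad I\subseteq\{1,\dots,N\}.
$$
A union bound covers all of them. For $I=\operatorname{supp}w$,
$$
\log\mathbb Ee^{g_I(G)}\ge\sum_{n\in I}\log\Pr(|G-y_n|\le\delta)\ge-M\log(1/\delta)-CN,
$$
where $C$ does not depend on $\delta$. The resulting $v$ satisfies
$$
(k-1)L-g_I(Xv)\le M\log(1/\delta)+CN.
$$
Both terms on the left are nonnegative. Therefore $|y_n-(Xv)_n|\le2\delta$ for all $n\in I$, and
$$
k\log p\le M\log(1/\delta)+CN+o(N).
$$

Take the cube in (10) centered at $\mu=0$ and $\beta=(0,v)$, and let $\sigma\in[\delta,2\delta]$. On this set, $F_w\ge W\log(1/\delta)-CW$. On $\{\sigma\ge\sigma_0/2\}$ we have $F_w\le CW$. Hence
$$
\log\pi_w(\sigma\ge\sigma_0/2)\le-(W-AM)\log(1/\delta)+C(W+N)+o(N).
$$
By (12), $W-AM\ge\frac12(1-A\rho)W$ eventually. For a small enough $\delta$, depending only on $A$, $\rho$ and the true parameter, the right side tends to $-\infty$. This contradicts $\pi(\sigma\ge\sigma_0/2)\to1$.

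*Lower bound in Theorem 4.4.* We may take the subsample size to be $M=\lfloor c_1\log p\rfloor$. Then w.h.p. $\sum_{n\le M}y_n^2\le CM$. For fixed $\delta$, each null column lies within $\delta$ of $y_n$ at every $n\le M$ with probability at least $e^{-C_\delta M}$. For small $c_1$ this is at least $p^{-1/2}$, so w.h.p. some column $j$ does so.

Suppose the total variation distance tends to zero. Then (12) holds, since (7) does not depend on $A'$. Because $s\ge1$, the support $\{j\}$ has at least as much prior mass as $O$, for every $A'\ge1$. Compare with a small cube about $\mu=0$, $\beta_j=1$ in that model, again with $\sigma\in[\delta,2\delta]$. This gives
$$
\pi_w^{A'}(O,\ \sigma\ge\sigma_0/2)\le N^C\exp\{-W(\log(1/\delta)-C)\}.
$$
For small $\delta$ the right side tends to zero, a contradiction. ∎

### B.4 Proof of Theorem 4.3

*Roadmap.*

1. Step 1 derives the bounds on $\rho^\star$ from (3) and (4).
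2. Steps 2–4 show that accurate coresets converge to admissible profiles.
3. Steps 5–7 turn an admissible profile into a bounded one with strict inequalities, and then sample from it.

Let $D=|\vartheta-\vartheta_0|+\tau$, and define
$$
\psi_a(z,\omega;\vartheta,\tau)=a\log\mathbb E_Ge^{\omega\ell(z;\vartheta,\tau G)/a}+\omega\lambda(m).
$$
For any law $\nu$ of $(z,\omega)$, put $\Psi_a[\nu]=\mathbb E_\nu\psi_a$. Condition (4) says that $\Psi_A[\nu]\le0$. If $\nu_N$ is the empirical law of the pairs $(z_n,w_n)$, then
$$
N\Psi_a[\nu_N]=V_a-F_w(\vartheta_0).
$$
We use the facts $q\le r$, $\mathbb Er^2=\mathbb Eq$ and $|\lambda'''|\le\lambda''\le\frac14$. Jensen's inequality, Taylor's theorem and $\ell\le0$ give
$$
\omega\,ry\tilde x^T(\vartheta-\vartheta_0)-\omega|\tilde x|^2D^2\le\psi_a\le\omega\lambda(m). \tag{13}
$$
The function $\psi_a$ is smooth and even in $\tau$. Its Hessian in $(\vartheta,\tau)$ at $(\vartheta_0,0)$ is
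$$
\operatorname{diag}\big(-\omega q\tilde x\tilde x^T,\ \omega^2r^2/a-\omega q\big). \tag{14}
$$
For bounded $\omega$ and $D\le1$, its third derivatives are $O(|\tilde x|^3)$.

**Step 1: bounds on $\rho^\star$.** Let $\omega=A$ with probability $1/A$ and $\omega=0$ otherwise, independently of $z$. This profile satisfies (3). It satisfies (4) by Gibbs' inequality, because $\mathbb E_Ge^{\ell}$ is a conditional distribution for $y$. Thus $\rho^\star\le1/A$.

For any admissible profile, apply Fatou's lemma to $\psi_A(\cdot\,;\vartheta_0,\tau)/\tau^2$ as $\tau\to0$. By (13) and (14), $\mathbb E\omega^2r^2\le A\,\mathbb E\omega q=A\,\mathbb Eq$. The Cauchy–Schwarz inequality then gives
$$
(\mathbb Eq)^2=(\mathbb E\omega q)^2\le A\,\mathbb Eq\cdot\mathbb E\big[(q/r)^2;\omega>0\big].
$$
Since $q\le r$, we get $\rho^\star\ge\mathbb Eq/A$. If $\vartheta_0=0$, then $q=(q/r)^2=\frac14$, which gives $\rho^\star\ge1/A$.

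**Step 2: a uniform lower bound on the evidence.** Let $a_N=A\big(1+\sqrt{\log N/\log p}\big)$. We claim that w.h.p.
$$
\log Z(w)\ge V_{a_N}(w;\vartheta,\tau)-C\log p \tag{15}
$$
for all $w\in[0,N^2]^N$ and all $|\vartheta|,\tau\le\sqrt{\log N}$.

For fixed $(w,\vartheta,\tau)$ with $\tau>0$, apply Lemma B.1 to $g(u)=a_N^{-1}\sum_nw_n\ell(z_n;\vartheta,u_n)$. With (10), this gives
$$
\log Z(w)\ge V_{a_N}+a_N(k-1)L-A(k+s)\log p-C(k+1)\log N.
$$
For large $N$ we have $a_NL\ge A\log p+C\log N$, which proves (15) at this point.

A union bound proves it on a grid of mesh $N^{-C}$, since such a grid has $e^{O(N\log N)}$ points. The function $V_{a_N}$ has a polynomial Lipschitz constant in $(w,\vartheta,\tau)$ on this range. Indeed, its derivatives are sums of expectations of terms bounded by $N^C(1+|G|)$, under Gaussian laws tilted by $N^3$-Lipschitz functions. Rounding $w$ upward only decreases $Z(w)$. Hence (15) extends from the grid to the whole range.

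**Step 3: consequences of accuracy.** Suppose $\mathrm{TV}(\pi_w,\pi)\to0$. We may assume $|\hat\vartheta-\vartheta_0|\le\log N/\sqrt N$.

Under $\pi_w(\cdot\mid O)$, the variable $h=\sqrt N(\vartheta-\hat\vartheta)$ has a log-concave density $e^{-U_N}$ that converges in total variation to $\mathcal N(0,H^{-1})$. Log-concave densities converging weakly to a continuous density converge uniformly [18, Proposition 2]. Therefore $U_N(h)-U_N(0)\to\frac12h^THh$ locally uniformly.

Since $|\lambda'''|\le\lambda''$ and $w\ge0$, the Hessian of $U_N$ varies by a factor $1+o(1)$ on $\{|h|\le2\log N\}$, in the positive semidefinite order. Considering $U_N(h)\pm U_N(-h)$ shows that $\nabla^2U_N(0)\to H$ and $\nabla U_N(0)\to0$. The prior contributes $o(1)$ to these derivatives. Moving from $\hat\vartheta$ to $\vartheta_0$ and using concavity, we obtain
$$
N^{-1}\nabla F_w(\vartheta_0)\to0,\qquad-N^{-1}\nabla^2F_w(\vartheta_0)\to H,\qquad\sup_\vartheta F_w(\vartheta)-F_w(\vartheta_0)=O(\log^2N). \tag{16}
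$$

In particular, $\sum_nw_nq_n\le CN$. Since $q_n\ge N^{-o(1)}$, all weights are at most $N^2$. Also $\pi_w(O)\to1$, so $Z(w)\le2\sup_\vartheta e^{F_w(\vartheta)}$. Combining these facts with (15) gives
$$
\Psi_{a_N}[\nu_N](\vartheta,\tau)\le N^{-1+o(1)}\qquad\text{for }|\vartheta|,\tau\le\sqrt{\log N}. \tag{17}
$$

**Step 4: passing to a profile.** We must prevent weight from escaping onto a vanishing fraction of the points. Put $\Omega=\omega q$, and take $\vartheta=\vartheta_0$ and $0<\tau\le1$. There are two lower bounds:
$$
\psi_{a_N}\ge-C\Omega\tau^2,\qquad\psi_{a_N}\ge\Omega/e-C/\tau^2.
$$
The first follows from Jensen's inequality and $\lambda''(m+u)\le e^{|u|}q$. The second follows by restricting the expectation to $y\tau G\ge1$ and using $\lambda(m)-\lambda(m+1)\ge q/e$.

Use the second bound where $\Omega>t:=2eC/\tau^2$, and the first elsewhere. Then (17) gives, for all large $t$,
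$$
\mathbb E_{\nu_N}[\Omega;\Omega>t]\le C/t+N^{-1+o(1)}.
$$
Since $\Omega\le CN$, integrating against $t^{-1/2}\,dt$ shows that $\mathbb E_{\nu_N}\Omega^{3/2}\le C$. The empirical mean of $q^{-12}\le Ce^{12|m|}$ is bounded by the law of large numbers. Hölder's inequality therefore gives $\mathbb E_{\nu_N}\omega^{4/3}\le C$.

A subsequence of $\nu_N$ thus converges weakly to a profile $\nu$, and $\omega|\tilde x|^2$ is uniformly integrable along it. By (16), $\nu$ satisfies (3). By (17), the lower bound in (13) and Fatou's lemma, it satisfies (4). The set $\{\omega>0\}$ is open, so
$$
\liminf M/N\ge\nu(\omega>0)\ge\rho^\star
$$
along this subsequence. Hence every $\rho<\rho^\star$ is insufficient.

**Step 5: stability away from the truth.** Fix $a$. Call a profile *separated* if it satisfies (3) and $\sup_{D\ge\delta}\Psi_a<0$ for every $\delta>0$. Suppose $\nu_j\to\nu$ weakly, with $\omega\lambda(m)$ uniformly integrable and $\nu$ separated. We claim that
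$$
\limsup_j\sup_{D\ge\delta}\Psi_a[\nu_j]<0\qquad\text{for every }\delta>0. \tag{18}
$$

Take any sequence $(\vartheta_j,\tau_j)$ with $D\ge\delta$. We use Skorokhod's representation and the reverse Fatou lemma, with the upper bound in (13). Along a subsequence, one of three cases occurs.

- *The parameters converge.* Then $\limsup\Psi_a[\nu_j](\vartheta_j,\tau_j)$ is at most the value of $\Psi_a[\nu]$ at the limit, which is negative.

- *$\tau_j\to\infty$ and $\vartheta_j/\tau_j\to\zeta$.* With $\Phi$ the normal distribution function, the limit superior is at most
$$
\mathbb E_\nu\big[a\mathbf 1\{\omega>0\}\log\Phi(y\zeta^T\tilde x)+\omega\lambda(m)\big]. \tag{19}
$$
By Fatou's lemma, (19) is at most $\liminf_{\tau\to\infty}\Psi_a[\nu](\tau\zeta,\tau)<0$. The required lower envelope is $-C(|\tilde x|^2+\log^2(1+\omega))$. It is obtained by restricting the Gaussian expectation to $y(\zeta^T\tilde x+G)\ge\log(1+\omega)$.

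- *$|\vartheta_j|/(1+\tau_j)\to\infty$ and $\vartheta_j/|\vartheta_j|\to\zeta$.* Then $\psi_a\to-\infty$ on $\{\omega>0,\ y\zeta^T\tilde x<0\}$. This event has positive probability by (3), so the limit is $-\infty$.

This proves (18).

The same case analysis shows that, for a constant weight $\omega\equiv\kappa\in(0,a)$, we have $\sup_{D\ge\delta}\Psi_a<0$. At finite points other than $(\vartheta_0,0)$, strict negativity follows from Jensen's and Gibbs' inequalities. Gibbs' inequality bounds (19) by $-(a-\kappa)\mathbb E\lambda(m)<0$, and the third case is unchanged.

**Step 6: a bounded separated profile.** Let $A>1$, and let $(z,\omega)$ be admissible. For small $\epsilon>0$, put
$$
\kappa=\frac{1+A}2,\qquad t=\frac{1-\epsilon\kappa}{1-\epsilon}<1,\qquad a=tA\in(\kappa,A).
$$
Let $\nu$ use the weight $t\omega$ with probability $1-\epsilon$, and the weight $\kappa$ otherwise. It satisfies (3). Since $\psi_{tA}(z,t\omega)=t\psi_A(z,\omega)$, the first component contributes at most zero to $\Psi_a$. By Step 5, $\nu$ is separated.

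Form $\nu^K$ by replacing $t\omega$ with $t\omega\mathbf 1\{\omega\le K\}$, and $\kappa$ with $\kappa+\xi_K(z)$, where $\xi_K$ restores (3). As in (2), take $\xi_K$ linear in $T/(1+|T|)$, now with $T=(ry\tilde x,q\tilde x\tilde x^T)$. The required correction lies in the linear span of the support of $T$ and tends to zero. Hence $\|\xi_K\|_\infty\to0$ as $K\to\infty$.

We bound $\Psi_a[\nu^K]$ near $(\vartheta_0,0)$. By (3), (4) and the lower bound in (13), applied to the removed points, the first component contributes at most its linear term plus $o_K(1)D^2$. By (14), $\kappa<a$ and $\mathbb Er^2=\mathbb Eq$, the second contributes at most its linear term minus $cD^2$ on $\{D\le\delta_0\}$. Here $c$ and $\delta_0$ do not depend on large $K$. The linear terms cancel by (3). So, for large $K$,
$$
\Psi_a[\nu^K]\le-cD^2/2\qquad\text{for }D\le\delta_0. \tag{20}
$$
Applying (18) to $\nu^K\to\nu$ handles $D\ge\delta_0$. We can therefore fix $K$ such that $\nu^K$ is separated, has bounded weights, and gives positive weight with probability at most $\Pr(\omega>0)+\epsilon$.

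**Step 7: sampling the coreset.** Draw the weights independently from the conditional law of $\nu^K$ given $z_n$. The normalized difference $N^{-1}(\nabla F_w-\nabla F_1)(\vartheta_0)$ is $O_P(N^{-1/2})$. As in (2), perturb the weights of the second component by a uniformly $o_P(1)$ amount, so that
$$
\nabla F_w(\vartheta_0)=\nabla F_1(\vartheta_0).
$$
The empirical law $\nu_N$ still converges to $\nu^K$ in probability, and the weights do not use $X$.

By (20) and the law of large numbers, the Hessian of $\Psi_a[\nu_N]$ at $(\vartheta_0,0)$ converges to a negative definite matrix. Its third derivatives are bounded w.h.p. Thus, on a fixed small neighborhood,
$$
V_a-F_w(\vartheta_0)\le\nabla F_1(\vartheta_0)^T(\vartheta-\vartheta_0)-cND^2\le O_P(1).
$$
Outside any fixed neighborhood, (18) bounds the same quantity by $-cN$ w.h.p. Taylor expansion on a ball of radius $N^{-1/2}$ gives
$$
E_w\ge F_w(\vartheta_0)-\tfrac d2\log N-O_P(1).
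$$
Conditions 1 and 2 of Lemma B.2 follow with $A'=A$, and its bounds on $W$ and $E_w$ hold because the weights are bounded.

It remains to compare the oracle posteriors. Put $h=\sqrt N(\vartheta-\vartheta_0)$ and $\Delta=F_w-F_1$. The gradients agree at $\vartheta_0$, and both normalized Hessians converge to $-H$. Since $\lambda'''$ is bounded,
$$
|\Delta(\vartheta)-\Delta(\vartheta_0)|\le o_P(1)\big(|h|^2+|h|^3\big)\qquad\text{for all }h.
$$
Concavity and the local quadratic expansion show that $\mathbb E|h|^3=O_P(1)$ under both oracle posteriors. The sum of their two KL divergences is
$$
\mathbb E_{\pi_w(\cdot\mid O)}\Delta-\mathbb E_{\pi(\cdot\mid O)}\Delta=o_P(1).
$$

Lemma B.2 now gives $\mathrm{KL}(\pi_w\|\pi)\to0$ in probability. The coreset has size at most $(\Pr(\omega>0)+\epsilon+o_P(1))N$. Choosing a nearly optimal profile and a small $\epsilon$ shows that every $\rho>\rho^\star$ is sufficient. ∎
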